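# Deterministic Sketching of Sparse Matrices in Almost Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions reads a matrix $A\in\mathbb{R}^{n\times d}$ once and finds a $(1+\varepsilon)$-optimal rank-$k$ subspace on *every* input, in $O(ndk/\varepsilon)$ time. Its faster variants, like the known input-sparsity time algorithms, are randomized and give up this guarantee. We show that the guarantee is compatible with almost input-sparsity time. For every constant $\delta>0$, we give a deterministic one-pass algorithm that computes a projection-cost preserving sketch with $O(k/\varepsilon)$ rows in time
$$\tilde O(\mathsf{nnz}(A)\,k^{\delta}\varepsilon^{-7})+(n+d)\cdot\mathrm{poly}(k\log(nd)/\varepsilon).$$
The algorithm is non-uniform: it uses one advice string of $\mathrm{poly}(k\log(nd)/\varepsilon)$ bits that serves all inputs simultaneously, and a random string works with high probability. Without any advice, we also decide whether $\mathsf{rank}(A)\le k$, and if so factor $A$, in deterministic time $O(\mathsf{nnz}(A)k^\delta)+(n+d)\,\mathrm{poly}(k)$.

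**Keywords:** Matrix Sketching, Frequent Directions, Input-Sparsity Time, Derandomization

## 1. Introduction

Low rank approximations of large matrices are usually computed from a small sketch. Random projections and row sampling produce one in time proportional to the number of nonzero entries, but they succeed only with some probability on each input. Frequent Directions (FD), due to Liberty (2013), never fails, even if the rows are chosen with full knowledge of the algorithm's state. However, it spends $\Theta(dk/\varepsilon)$ time on each row, no matter how sparse.

Huang (2019) asked whether FD has an input-sparsity time version. He gave a randomized algorithm with leading cost $O(\mathsf{nnz}(A)k)$, and showed that beating this for covariance error requires faster matrix multiplication. That barrier does not apply to low rank approximation itself, where the distinctive feature of FD is its determinism. This leads to the question studied here.

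- *Can the low rank approximation guarantee of* FD *be obtained on every input in nearly input-sparsity time?*

### 1.1. Problem Definitions

The rows of $A$ arrive one by one as lists of nonzero entries. We follow the model of Huang (2019): entries are integers of magnitude $\mathrm{poly}(nd)$, arithmetic is exact and has unit cost, and SVDs are exact.

**Definition 1 (Cost Sketch)** *A matrix $B$ is an $(\varepsilon,k)$-cost sketch of $A$ if there is a real number $c$ such that, for every orthogonal projection $\Pi$ of rank at most $k$,*
$$\big|\,\|B-B\Pi\|_F^2+c-\|A-A\Pi\|_F^2\,\big|\le\varepsilon\|A-A\Pi\|_F^2 .$$

This is projection-cost preservation in the sense of Cohen et al. (2015), with no restriction on the sign of $c$. Minimizing the cost of $B$ over any family of such projections gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation for $A$. In particular, the top $k$ right singular vectors of $B$ solve approximate PCA.

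**Definition 2 (Advice)** *An algorithm is deterministic with advice if it uses no randomness but may read a fixed string. The string may depend on $k$, $\varepsilon$ and bounds on the size and entries of the input. It may not depend on $A$, and the output must be correct for every $A$.*

This is the "for all" guarantee familiar from compressed sensing. It cannot be obtained by fixing the coins of a random projection, since every fixed projection to $\mathrm{poly}(k)<d$ dimensions annihilates some sparse rank-one matrix. The generic alternative is to repeat a randomized algorithm until a union bound over all inputs applies, which takes more than $\mathsf{nnz}(A)$ repetitions.

### 1.2. Previous Results

FD computes an $(\varepsilon,k)$-cost sketch in $O(ndk/\varepsilon)$ time and $O(dk/\varepsilon)$ space (Liberty, 2013; Ghashami and Phillips, 2014). With randomization, the leading term drops to $\tilde O(\mathsf{nnz}(A)k/\varepsilon)$ (Ghashami et al., 2016) and then to $O(\mathsf{nnz}(A)k)$ (Huang, 2019). If covariance error is not required, randomized algorithms reach $O(\mathsf{nnz}(A))$ (Clarkson and Woodruff, 2013; Cohen et al., 2015, 2017).

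We know of no earlier deterministic algorithm, with or without advice, that achieves even a constant approximation factor using $o(k)$ operations per nonzero entry on all sparse inputs.

### 1.3. Our Contributions

1. We give a one-pass algorithm, deterministic with short advice, that uses $\tilde O(k^\delta\varepsilon^{-7})$ operations per nonzero entry for any constant $\delta>0$ (Theorem 13). For constant $\varepsilon$, this is within a factor $\tilde O(k^\delta)$ of the time to read the input.

2. The main ingredient is a nonlinear encoding for all matrices of the form "sparse minus low rank" (Theorem 8). It turns them into dense arrays whose size is governed by the sparse part, and it preserves their behavior on every low-dimensional subspace.

3. We give a deterministic algorithm without advice for exact rank and factorization, using $O(k^\delta)$ operations per nonzero entry (Theorem 14). The input-sparsity time algorithm of Cheung et al. (2013) for rank is randomized.

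| | Leading term of the time | Correctness |
|---|---|---|
| FD (Liberty, 2013) | $O(ndk/\varepsilon)$ | every input |
| Ghashami et al. (2016) | $\tilde O(\mathsf{nnz}(A)k/\varepsilon)$ | Monte Carlo |
| Huang (2019) | $O(\mathsf{nnz}(A)k)$ | Monte Carlo |
| Clarkson and Woodruff (2013) | $O(\mathsf{nnz}(A))$ | Monte Carlo |
| DFD (**new**) | $\tilde O(\mathsf{nnz}(A)k^\delta\varepsilon^{-7})$ | every input, with advice |

Table 1: Algorithms for $(1+\varepsilon)$-approximate rank-$k$ PCA.

The main theorem falls short of FD in three respects. We do not know how to construct the advice deterministically in polynomial time. The working space is $d\cdot\mathrm{poly}(k\log(nd)/\varepsilon)$, although the output has only $O(k/\varepsilon)$ rows. Finally, the covariance guarantee holds for a matrix near $A$, not for $A$ itself, so Huang's reduction does not apply. The polynomials have large degree, and we make no practical claim.

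### 1.4. Other Related Work

Bhattacharjee et al. (2024) use input-independent sampling patterns to derandomize spectral approximation with additive error. Our encoding builds on CountSketch (Charikar et al., 2002), on expansion arguments from sparse recovery (Berinde et al., 2008), and on dyadic search for heavy coordinates (Cormode and Muthukrishnan, 2005). Our outer iteration is a form of singular value projection (Jain et al., 2010). Compressing blocks of the stream before passing them to FD follows Ghashami et al. (2016) and Huang (2019).

### 1.5. Matrix Preliminaries and Notations

We write $A_i$ for the $i$th row, $\sigma_i(A)$ for the $i$th singular value, $[A]_k$ for a best rank-$k$ approximation, and $\tau(A)=\|A-[A]_k\|_F$, where $1\le k\le d$. Low rank matrices are always stored as products of two thin factors. The notation $\tilde O$ hides factors polylogarithmic in $nd$. Constants and degrees of polynomials in time and space bounds may depend on $\delta\in(0,1/2]$.

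We measure errors in the norm $\|M\|_{(2k)}=\|[M]_{2k}\|_F$. It equals the maximum of $\|M\Pi\|_F$, and also of $\|\Pi M\|_F$, over orthogonal projections of rank at most $2k$. Hence its square is subadditive over blocks of rows and over blocks of columns. Moreover, $|\langle M,X\rangle|\le\|M\|_{(2k)}\|X\|_F$ whenever $\mathsf{rank}(X)\le2k$.

**Lemma 3** *Let $\gamma=\|A-\hat A\|_{(2k)}$. Then $\|A-[\hat A]_k\|_F\le\tau(A)+2\gamma$. If $\gamma\le\varepsilon\tau(A)$ with $\varepsilon<1/4$, then $\hat A$ is a $(4\varepsilon,k)$-cost sketch of $A$.*

**Proof** Let $\tau=\tau(A)$ and $c=\tau^2-\|\hat A-[A]_k\|_F^2$. For $X$ of rank at most $k$,
$$\big|\|\hat A-X\|_F^2+c-\|A-X\|_F^2\big|=2\big|\langle A-\hat A,X-[A]_k\rangle\big|\le2\gamma(\|A-X\|_F+\tau).$$
For $X=[\hat A]_k$ we have $\|\hat A-X\|_F^2+c\le\tau^2$, which gives the first claim. If $\gamma\le\varepsilon\tau$, the right side is at most $4\varepsilon\|A-X\|_F^2$. Minimizing over all $X$ with $X=X\Pi$ gives the second. ■

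### 1.6. Tools

**Frequent Directions.**

**Theorem 4 (Liberty, 2013; Ghashami and Phillips, 2014)** *The deterministic one-pass algorithm $\mathsf{FD}(A,\alpha,k)$ returns $B$ with $O(k+\alpha^{-1})$ rows and $\|A^TA-B^TB\|_2\le\alpha\|A-[A]_k\|_F^2$. It uses $O(nd(k+\alpha^{-1}))$ time and $O(d(k+\alpha^{-1}))$ space. The case $k=0$, with $[A]_0=0$, is allowed.*

**Rectangular products.** Lotti and Romani (1983) proved that the rectangular matrix multiplication exponents satisfy $\inf_t(\omega(1,1,t)-t)=1$. Cutting the long dimension into pieces of length $r^t$ gives the following form.

**Theorem 5** *An $N\times r$ matrix can be multiplied by an $r\times r$ matrix, and an $r\times N$ matrix by an $N\times r$ matrix, deterministically in $O(Nr^{1+\delta})+\mathrm{poly}(r)$ time.*

**Entries of a thin product.** The next theorem is the method of Alman and Vassilevska Williams (2026), run with the parameters we need. Appendix A gives a complete proof.

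**Theorem 6 (Entry Oracle)** *Let $H\in\mathbb{R}^{n\times r}$, $V\in\mathbb{R}^{r\times D}$ and $K\ge\max(r,2)$. After deterministic preprocessing in $O(nD/K)+(n+D)\,\mathrm{poly}(K)$ time, any entry of $HV$ can be computed in $O(K^\delta)$ time.*

**Sign patterns.**

**Theorem 7 (Warren, 1968; see Matoušek, 2002, Theorem 6.2.1)** *If $M\ge N\ge2$, then $M$ real polynomials of degree at most two in $N$ variables realize at most $(100M/N)^N$ sign patterns in $\{-,0,+\}^M$.*

## 2. Algorithm for Moderately Sparse Matrices

In this section $\varepsilon\le1/2$, and $P$ is a power of two with $P\ge\max(k,1/\varepsilon,P_0)$ for a sufficiently large absolute constant $P_0$.

**Theorem 8 ($\mathsf{Refine}(A,L)$)** *There is an algorithm, deterministic with $\mathrm{poly}(P)$ bits of advice, with the following guarantee. For every $A\in\mathbb{R}^{n\times D}$ and every $L$ of rank at most $k$, it returns $\hat A$ of rank $O(P^5)$ with*
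$$\|A-\hat A\|_{(2k)}\le C_0\varepsilon\|A-L\|_F,\qquad \|A-\hat A\|_F=O(P)\|A-L\|_F,$$
*where $C_0$ is an absolute constant. Its running time is*
$$O\big((\mathsf{nnz}(A)+nD/P)\,\varepsilon^{-6}P^\delta\big)+(n+D)\,\mathrm{poly}(P).$$

### 2.1. Overview of the Algorithm

Dense matrices can be handled quickly and deterministically by Theorem 5. We therefore encode each row of the residual $A-L$ as a short dense vector. The encoding is specified by a *seed*, and the advice is a list of seeds that we spread over the rows.

An adversary can choose each row after seeing its seed. However, the norm $\|\cdot\|_{(2k)}$ tests all rows against one common subspace. We show that a subspace has too few degrees of freedom to be bad for many seeds, whatever the rows are.

The residual is not sparse, and $L$ may be far larger than $A-L$. To keep the error relative to $A-L$, we write each residual row as a sparse vector minus a *clipped* row of $L$. We hash the first part and sample the second.

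### 2.2. A Universal List of Seeds

We work with vectors of length $w=P^{17}$. A *level* is a power of two $s$ with $P^{16}\le s\le w$. A vector $x$ is *admissible at level $s$* if
$$\mathsf{nnz}(x)\le2s,\qquad\|x\|\le3,\qquad\|x\|_\infty\le P^{-4}.$$
Let $\mathsf{clip}_s(y)$ move each entry of $y$ to the nearest point of $[-s^{-1/2},s^{-1/2}]$.

**Lemma 9** *Suppose $\mathsf{nnz}(a)\le s$ and $\|a-y\|=1$, and let $u=\mathsf{clip}_s(y)$. Then $\|u\|\le\sqrt2$ and $a-y=e+x-u$, where $x$ is admissible at level $s$, $\|e\|\le3$ and $\mathsf{nnz}(e)\le9P^8$.*

**Proof** On the support of $a$, the squared norm of $u$ is at most $s\cdot s^{-1}$. Elsewhere $|u_j|\le|y_j|=|a_j-y_j|$. So $\|u\|^2\le2$ and $\|a-y+u\|\le3$. Outside the support of $a$, the vector $a-y+u$ is nonzero only where $|y_j|>s^{-1/2}$, and there are fewer than $s$ such positions. Let $e$ consist of its entries of magnitude above $P^{-4}$, and let $x$ be the rest. ■

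Set $q=10\log_2w$ and $\Delta=\lceil q/\varepsilon^2\rceil$. Let $m_s$ be the least power of two that is at least $400s/\varepsilon^4$. A random *seed* consists of the following independent objects:

- a set $\Omega\subseteq[w]$ containing each coordinate independently with probability $1/P$;
- for each level $s$ and each $t\in[\Delta]$, uniformly random functions $h_t:[w]\to[m_s]$ and $\chi_t:[w]\to\{\pm1\}$.

The level will be clear from context. Let $S_t$ be the $m_s\times w$ matrix whose $j$th column has the single nonzero entry $\chi_t(j)$, in row (or *bucket*) $h_t(j)$.

Given an admissible $x$, order its support by decreasing magnitude, breaking ties by index. Let $K_t$ contain the first support element of each bucket of $h_t$ that meets the support. Let $x^{(t)}$ be the restriction of $x$ to $K_t$, and let $u_\Omega$ be the restriction of $u$ to $\Omega$. Define
$$\tilde x=\frac1\Delta\sum_{t=1}^\Delta S_t^TS_tx^{(t)},\qquad\tilde u=P\,u_\Omega .$$

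A seed is *regular* if $|\Omega|\le2P^{16}$ and the following hold at every level $s$:

- **(R1)** Every bucket of every $h_t$ contains at most $6P$ coordinates.
- **(R2)** Every $I\subseteq[w]$ with $|I|\le2s$ satisfies $\sum_t(|I|-|h_t(I)|)\le q|I|$.

For a regular seed, $\|S_t\|_2^2\le6P$. Since $x^{(t)}$ has at most one entry per bucket,
$$\|\tilde x\|\le3\sqrt{6P},\qquad\|\tilde x\|_\infty\le P^{-4}.\tag{1}$$

**Definition 10** *A list of $w^2$ regular seeds is universal if, for every two subspaces $\mathcal W,\mathcal V\subseteq\mathbb{R}^w$ of dimension at most $2k$, all but at most $w$ of its seeds satisfy*
$$|\langle(\tilde x-\tilde u)-(x-u),\,v\rangle|\le20\varepsilon\tag{2}$$
*for all levels $s$, all admissible $x$, all $u=\mathsf{clip}_s(y)$ with $y\in\mathcal W$, and all unit vectors $v\in\mathcal V$.*

We use one tail estimate twice. Suppose that each of $\Delta i$ sequential trials succeeds with conditional probability at most $\varepsilon^2/100$. Since $\Delta\le2q/\varepsilon^2$,
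$$\Pr[\text{at least }qi/2\text{ successes}]\le\binom{\Delta i}{qi/2}\Big(\frac{\varepsilon^2}{100}\Big)^{qi/2}\le4^{-qi/2}=w^{-10i}.\tag{3}$$

The next lemma fixes $u$ and $v$, but allows $x$ to depend on the seed.

**Lemma 11** *Fix a level $s$ and vectors $u,v$ with $\|u\|_\infty\le s^{-1/2}$ and $\|v\|\le1$. Say that a seed fails on $(s,u,v)$ if $|\langle\tilde u-u,v\rangle|>\varepsilon$, or if $|\langle\tilde x-x,v\rangle|>18\varepsilon$ for some admissible $x$. The probability that a random seed is regular and fails is at most $\exp(-P^2)$.*

**Proof** The quantity $\langle\tilde u-u,v\rangle$ is a sum of independent centered terms whose squared ranges sum to at most $P^2/s$. By Hoeffding's inequality, its magnitude exceeds $\varepsilon$ with probability at most $2\exp(-2P^{12})$.

We turn to $x$. The entries of $v$ of magnitude above $P^{-3}$ have total magnitude at most $P^3$. By (1), they contribute at most $2P^{-4}P^3\le2\varepsilon$ to $|\langle\tilde x-x,v\rangle|$. It thus suffices to prove the bound $16\varepsilon$ when $\|v\|_\infty\le P^{-3}$. We first establish two events that do not involve $x$.

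*First event: $\|S_tv\|^2\le2$ for all $t$.* Condition on a function $h_t$ satisfying (R1), and let $v_\beta$ be the part of $v$ in bucket $\beta$. The variables $(S_tv)_\beta^2$ are independent, have mean $\|v_\beta\|^2$, and lie in $[0,6P\|v_\beta\|^2]$. Since $\|v_\beta\|^2\le6P^{-5}$, their squared ranges sum to at most $216P^{-3}$. By Hoeffding's inequality, the probability that (R1) holds and this event does not is at most $\Delta\exp(-P^3/108)$.

*Second event: fewer than $P^2$ coordinates are exceptional.* Let
$$g_{t,j}=\chi_t(j)(S_tv)_{h_t(j)}-v_j .$$
Call the pair $(t,j)$ *loud* if $|g_{t,j}|>\varepsilon/\sqrt s$. Call $j$ *exceptional* if it lies in more than $q$ loud pairs.

Fix a set $I$ of $P^2$ coordinates, and condition on the hash values and signs outside $I$. Call a bucket *heavy* if the signed sum of the entries of $v$ outside $I$ in that bucket exceeds $\varepsilon/\sqrt s$ in magnitude. The first event implies that each $h_t$ has at most $2s/\varepsilon^2+P^2$ heavy buckets. This bound depends only on the conditioned values, so we may assume it.

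Now reveal $h_t(j)$ for $t\in[\Delta]$ and $j\in I$, one value at a time. Count a success if the bucket is heavy or already contains a member of $I$. Each trial succeeds with probability at most $(2s/\varepsilon^2+2P^2)/m_s\le\varepsilon^2/100$.

If $j\in I$ and $(t,j)$ is loud, then $j$ lies in a heavy bucket or shares its bucket with another member of $I$. So the number of such pairs is at most twice the number of successes. By (3), the probability that the first event holds and all of $I$ is exceptional is at most $w^{-10P^2}$. Summing over $I$ gives at most $w^{-9P^2}$.

The three failure probabilities sum to at most $\exp(-P^2)$. It remains to bound the error for a regular seed satisfying both events.

*An arbitrary admissible $x$.* For $j$ in the support of $x$, let $c_j$ count the indices $t$ with $j\notin K_t$, and let $G_j=\Delta^{-1}\sum_{t:\,j\in K_t}g_{t,j}$. Then
$$\langle\tilde x-x,v\rangle=-\sum_jx_jv_j\frac{c_j}{\Delta}+\sum_jx_jG_j .$$
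Every prefix $I$ of the ordered support satisfies $\sum_{j\in I}c_j=\sum_t(|I|-|h_t(I)|)\le q|I|$. Summation by parts gives $\sum_jx_j^2c_j\le q\|x\|^2$. By Cauchy–Schwarz and $c_j\le\Delta$, the first sum has magnitude at most $3\sqrt{q/\Delta}\le3\varepsilon$.

The members of $K_t$ lie in distinct buckets, so
$$\sum_{j\in K_t}g_{t,j}^2\le2\|S_tv\|^2+2\|v\|^2\le6.$$
In particular $|G_j|\le3$, and exceptional coordinates contribute at most $3P^2P^{-4}\le\varepsilon$ to the second sum. For any other $j$, separating the loud pairs from the rest gives
$$|G_j|\le\frac{\varepsilon}{\sqrt s}+\frac{\sqrt q}{\Delta}\Big(\sum_{t:\,j\in K_t}g_{t,j}^2\Big)^{1/2}.$$
These at most $2s$ numbers have Euclidean norm at most $\sqrt2\,\varepsilon+\sqrt{6q/\Delta}\le4\varepsilon$, so they contribute at most $12\varepsilon$. The total is at most $16\varepsilon$. ■

**Lemma 12** *A list of $w^2$ independent random seeds is universal with probability at least $1-1/w$.*

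**Proof** *Regularity.* A bucket has expected load at most $P$, so by a Chernoff bound its load exceeds $6P$ with probability at most $2^{-6P}$. Also $\Pr[|\Omega|>2P^{16}]\le\exp(-P^{16}/3)$. For (R2), reveal the hash values of a fixed set $I$ and count a success whenever a bucket is already occupied. Since $2s/m_s\le\varepsilon^2/100$, (3) applies. Thus (R2) fails at a given level with probability at most $\sum_{i\ge1}w^iw^{-10i}\le2w^{-9}$. There are $\mathrm{poly}(P)$ buckets in total, so all seeds are regular with probability at least $1-1/(2w)$.

*Counting.* For a $w\times w$ matrix $M$, let $\overline M$ be obtained by clipping its entries to $[-1,1]$ and rounding them toward zero to multiples of $w^{-2}$. If $M$ has rank at most $2k$, its entries are quadratic polynomials in $4kw$ variables. The matrix $\overline M$ is determined by the signs of $M_{ij}-z$, where $z$ ranges over the multiples of $w^{-2}$ in $[-1,1]$. By Theorem 7, only $w^{O(kw)}$ matrices $\overline M$ arise. This count does not depend on the magnitude of $M$.

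Suppose all seeds are regular, but $w$ of them violate (2) for a common pair $\mathcal W,\mathcal V$. Choose a witness $(s_i,x_i,y_i,v_i)$ for each. The matrix with rows $\sqrt{s_i}\,y_i$ and the matrix with rows $v_i$ both have rank at most $2k$. Apply the rounding above to both, and call the resulting rows $\sqrt{s_i}\,u_i'$ and $v_i'$.

Then $\|u_i'\|_\infty\le s_i^{-1/2}$ and $\|v_i'\|\le1$. These vectors are within distance $w^{-3/2}$ of $\mathsf{clip}_{s_i}(y_i)$ and $v_i$, respectively. By (1) and $\|\mathsf{clip}_{s_i}(y_i)\|\le\sqrt P$, substituting them changes the left side of (2) by $O(P^{3/2}w^{-3/2})\le\varepsilon$. So the $i$th chosen seed fails on $(s_i,u_i',v_i')$.

There are $w^{O(kw)}$ choices for the positions of the $w$ seeds, their levels and the two rounded matrices. By Lemma 11 and independence, the probability that any choice works is at most $w^{O(kw)}\exp(-P^2w)$. This is below $1/(2w)$, because $k\le P$ and $\log w=O(\log P)$. ■

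### 2.3. Proof of Theorem 8

The advice is a universal list. We pad the columns with zeros and cut them into *strips* of width $w$. The residual $R=A-L$ is never formed in full. In lines 2–6, $A$, $L$ and $R$ denote restrictions to the current strip.

**Algorithm 1** $\mathsf{Refine}(A,L)$

1. **For** each strip, do lines 2–6.
2. Compute $\rho_i=\|R_i\|$ for every row $i$.
3. If $\rho_i=0$ or $\rho_i^2>\|R\|_F^2/w^2$, set $E_i=R_i$ and $F_i=0$.
4. Assign the other rows to seeds in order, moving to the next seed once the assigned values $\rho_i^2$ sum to more than $\|R\|_F^2/w^2$.
5. For each assigned row, take the least level $s\ge\mathsf{nnz}(A_i)$. Apply Lemma 9 with $a=A_i/\rho_i$ and $y=L_i/\rho_i$. Set $E_i=\rho_ie$ and, implicitly, $F_i=\rho_i(\tilde x-\tilde u)$.
6. Let $Q$ hold the top $P^5$ eigenvectors of $E^TE+F^TF$, and compute $Z=(E+F)Q$.
7. Let $\mathbf Z$ be the matrices $Z$ placed side by side, and let $\mathbf Q$ be the block diagonal matrix formed by the matrices $Q$.
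8. Let the columns of $U$ be an orthonormal basis for the row space of $\mathsf{FD}(\mathbf Z,P^{-5},0)$.
9. **Return** $\hat A=L+(\mathbf ZU)(\mathbf QU)^T$.

**Correctness.** Consider one strip and let $\tilde R=E+F$. Line 4 uses at most $w^2$ seeds, and gives each a total weight of at most $2\|R\|_F^2/w^2$. By Lemma 9 and (1), both $\|E_i\|$ and $\|F_i\|$ are $O(P)\rho_i$.

Let $\mathcal W$ be the row space of $L$, and let $\Pi$ project onto any subspace $\mathcal V$ of dimension at most $2k$. A row whose seed satisfies (2) has $\|(R_i-\tilde R_i)\Pi\|\le20\varepsilon\rho_i$. The rows assigned to the other seeds have total weight at most $2\|R\|_F^2/w$. Since $\Pi$ is arbitrary,
$$\|R-\tilde R\|_{(2k)}^2\le\big(400\varepsilon^2+O(P^2/w)\big)\|R\|_F^2=O(\varepsilon^2)\|R\|_F^2.\tag{4}$$

The matrix $E^TE+F^TF$ has trace $O(P^2)\|R\|_F^2$. Every unit vector $z$ orthogonal to the columns of $Q$ therefore satisfies
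$$\|\tilde Rz\|^2\le2z^T(E^TE+F^TF)z=O(P^{-3})\|R\|_F^2.$$
As $kP^{-3}\le\varepsilon^2$,
$$\|\tilde R-ZQ^T\|_{(2k)}^2=O(\varepsilon^2)\|R\|_F^2.\tag{5}$$

Now let $R$ denote the whole residual. Summing (4) and (5) over the strips gives $\|R-\mathbf Z\mathbf Q^T\|_{(2k)}=O(\varepsilon)\|R\|_F$. We also have $\|\mathbf Z\|_F=O(P)\|R\|_F$. The FD sketch vanishes on the orthogonal complement of the columns of $U$, so Theorem 4 gives $\|\mathbf Z-\mathbf ZUU^T\|_2^2\le P^{-5}\|\mathbf Z\|_F^2$. Hence $\|\mathbf Z-\mathbf ZUU^T\|_{(2k)}=O(\varepsilon)\|R\|_F$.

The first bound of the theorem follows by the triangle inequality. The second follows from $\|A-\hat A\|_F\le\|R\|_F+\|\mathbf Z\|_F$.

**Running time.** Write $L=HV$, and let $V^j$ be the $j$th column of $V$. For each dyadic interval $J$ within a strip,
$$\sum_{j\in J}L_{ij}^2=\Big\langle H_i^TH_i,\ \sum_{j\in J}V^j(V^j)^T\Big\rangle .$$
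These sums are the entries of an $n\times O(D)$ product with inner dimension $k^2$. We build entry oracles, with $K=P^2$, for this product and for $L$.

Consider one row of one strip, with level $s$. We first query $L$ on the support of $A_i$. Using prefix sums, one further query then gives the squared norm of $L_i$ on any dyadic interval with that support removed. The interval covering the whole strip yields $\rho_i$.

To find the positions outside the support where $L_{ij}^2>\rho_i^2/s$, we descend into the intervals where this squared norm exceeds $\rho_i^2/s$. There are fewer than $s$ such intervals at each depth. Thus $O(s\log w)$ queries determine $e$, $x$ and $u_\Omega$.

We store $F_i$ through its code
$$\rho_i\big(S_1x^{(1)},\dots,S_\Delta x^{(\Delta)},(u_j)_{j\in\Omega}\big),$$
which has length $\mu=O(s\varepsilon^{-6}\log P)$. For each seed and level, stack the codes into a dense matrix $Y$. The corresponding rows of $F$ equal $YM$, where $M$ depends only on the seed and the level. We obtain $F^TF$ from the products $Y^TY$, and $FQ$ from the products $Y(MQ)$. Since $P^5\le\mu\le\mathrm{poly}(P)$, Theorem 5 computes these in $O(\mu^{1+\delta})$ time per row and $\mathrm{poly}(P)$ additional time per strip.

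A row of $E$ from line 5 has $O(P^8)$ nonzeros, so its contribution to $E^TE$ and $EQ$ costs $O(P^{16})=O(s)$. The fewer than $w^2$ nonzero rows from line 3 cost $\mathrm{poly}(P)$ per strip. Lines 8 and 9 cost $O(P^{10})$ per row and strip, plus $(n+D)\,\mathrm{poly}(P)$.

The levels of all rows in all strips sum to at most $2\,\mathsf{nnz}(A)+n(D+w)/P$. Each unit of this sum costs $\varepsilon^{-6}P^{O(\delta)}$. Rescaling $\delta$ by an absolute constant completes the proof. ■

## 3. Algorithm for Sparse Matrices

### 3.1. Overview of Our Algorithm

Two gaps remain. The term $nD/P$ in Theorem 8 is too large for very sparse inputs, and the error is relative to $\|A-L\|_F$ instead of $\tau(A)$.

For the first, we show that a matrix with $s$-sparse rows can be restricted to its $\tilde O(sk/\varepsilon^2)$ heaviest columns. For the second, we call $\mathsf{Refine}$ repeatedly and truncate to rank $k$ after each call. Logarithmically many calls suffice unless the input has rank at most $2k$, and we solve that case exactly.

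### 3.2. Our Algorithm

Let $\Gamma=\mathrm{poly}(nd)$ be an upper bound on both $\|A\|_F$ and $2nd$, and let $T=\lceil2\log_2\Gamma\rceil$. Let $P$ be the least power of two that is at least $\max(P_0,kT/\varepsilon^2)$. We may assume that $\varepsilon$ is smaller than a suitable absolute constant.

**Algorithm 2** $\mathsf{Compress}(A)$, for $A$ whose rows have more than $s/2$ and at most $s$ nonzeros

1. Test whether $\mathsf{rank}(A)\le2k$ using Theorem 14. If so, **return** $A$ in factored form.
2. Let $t=\lceil2ks/\varepsilon^2\rceil$. Form $A'$ by zeroing all but the $(T+1)t$ columns of largest norm.
3. Set $L=0$. **Repeat** $T+1$ times, on the retained columns: $\hat A=\mathsf{Refine}(A',L)$, then $L=[\hat A]_k$.
4. **Return** $\hat A$.

**Algorithm 3** $\mathsf{DFD}(A,\varepsilon,k)$

1. Discard zero rows. Read the stream in blocks, closing a block once it has at least $dP^{c_1}$ nonzeros. The constant $c_1$ is chosen below.
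2. Split each block into groups by row sparsity, one for each power of two $s$.
3. For each group, obtain a factored matrix $HV$ from $\mathsf{Compress}$. Feed the rows of $(H^TH)^{1/2}V$ to a single running copy of $\mathsf{FD}(\cdot,P^{-4},k)$.
4. Let $B_0$ be the final FD sketch, with SVD $U_0\Sigma_0V_0^T$. **Return** the first $\ell=2k+\lceil k/\varepsilon\rceil$ rows of $\Sigma_0V_0^T$.

**Theorem 13 (DFD)** *For every constant $\delta>0$ there is a one-pass algorithm, deterministic with $\mathrm{poly}(k\log(nd)/\varepsilon)$ bits of advice, that returns an $(\varepsilon,k)$-cost sketch $B\in\mathbb{R}^{O(k/\varepsilon)\times d}$ of every input $A$. It uses $d\cdot\mathrm{poly}(k\log(nd)/\varepsilon)$ space and runs in time*
$$O\big(\mathsf{nnz}(A)\,k^\delta\varepsilon^{-7}\log^2(nd)\big)+(n+d)\cdot\mathrm{poly}(k\log(nd)/\varepsilon).$$
*With probability at least $0.99$, a random advice string is valid for all inputs simultaneously.*

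**Theorem 14 (Exact Rank)** *There is a deterministic algorithm without advice that, given $A\in\mathbb{R}^{n\times d}$ and $k$, either correctly reports that $\mathsf{rank}(A)>k$ or returns a factorization $A=HV$, where $V$ consists of at most $k$ linearly independent rows of $A$. It runs in $O(\mathsf{nnz}(A)k^\delta)+(n+d)\,\mathrm{poly}(k)$ time.*

### 3.3. Proof of Theorem 14

Group the rows by sparsity as in Algorithm 3, and process the groups in order of increasing $s$. Maintain a basis $V$ chosen from the rows seen so far, the matrix $VV^T$, and a set of pivot columns on which $V$ is invertible. While $V$ has at most $k$ rows, it has at most $ks$ nonzero columns.

Process each group in batches of $n_0=\mathrm{poly}(k)$ rows. For each row $a$, compute the unique $h$ such that $hV$ agrees with $a$ on the pivot columns. The row lies in the row space of $V$ exactly when
$$\|a\|^2-2\sum_{j:\,a_j\ne0}a_j(hV)_j+h(VV^T)h^T=0 .$$
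We evaluate the middle sum with an entry oracle for the batch, built on the nonzero columns of $V$ with $K=\max(k,2)$. Preprocessing costs $O(n_0s)+(n_0+ks)\,\mathrm{poly}(k)$. For $n_0$ large enough, this is $O(n_0s)+n_0\,\mathrm{poly}(k)$.

A full batch has at least $n_0s/2$ nonzeros, so the full batches fit within the claimed time. Each group has at most one partial batch, and the values of $s$ sum to $O(d)$.

If some row fails the test, we run Gaussian elimination on $V$ and the batch. This extends $V$ and finds the coefficients of all rows in the batch in $d\cdot\mathrm{poly}(k)$ time. It happens at most $k+1$ times, since we stop once the rank exceeds $k$. ■

### 3.4. Proof of Theorem 13

We first analyze a single group.

**Lemma 15** *Suppose that $\mathsf{Compress}(A)$ reaches line 2. Then $2^{-T}\Gamma\le\tau(A)$, and*
$$\|A-A'\|_{(2k)}\le3\varepsilon\tau(A),\qquad\|A-A'\|_F\le3\tau(A).$$

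**Proof** The first claim uses an argument of Clarkson and Woodruff (2009). Let $r>2k$ be the rank of $A$. The product of the nonzero eigenvalues of the integer matrix $A^TA$ is a positive integer, so $\sigma_1^k\sigma_{k+1}^{r-k}\ge1$. Since $\sigma_1\ge1$, we get $\tau(A)\ge\sigma_{k+1}\ge1/\Gamma\ge2^{-T}\Gamma$.

Let $A^{(i)}$ be $A$ with its $it$ heaviest columns zeroed, so that $A-A'=A^{(T+1)}$. Each column of $A^{(i+1)}$ has squared norm at most $\|A^{(i)}\|_F^2/t$. Applying Cauchy–Schwarz to each $s$-sparse row gives $\|A^{(i+1)}\|_2^2\le s\|A^{(i)}\|_F^2/t$. Therefore
$$\|A^{(i+1)}\|_{(2k)}\le\varepsilon\|A^{(i)}\|_F.\tag{6}$$

Zeroing columns does not increase $\tau$, so $\|A^{(i+1)}\|_F\le\tau(A)+\varepsilon\|A^{(i)}\|_F$. As $\varepsilon\le1/2$, this gives $\|A^{(T)}\|_F\le2\tau(A)+2^{-T}\Gamma\le3\tau(A)$. The two bounds follow from (6) with $i=T$ and from $\|A^{(T+1)}\|_F\le\|A^{(T)}\|_F$. ■

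**Lemma 16** *$\mathsf{Compress}(A)$ returns $\hat A$ of rank $\mathrm{poly}(P)$ with*
$$\|A-\hat A\|_{(2k)}=O(\varepsilon)\tau(A),\qquad\|A-\hat A\|_F=O(P)\tau(A).\tag{7}$$
*It runs in $O(\mathsf{nnz}(A)\,T\varepsilon^{-6}P^\delta)+(n+d)\,\mathrm{poly}(P)$ time.*

**Proof** If the algorithm returns in line 1, the error is zero. Otherwise, let $\eta_i=\|A'-L\|_F$ after $i$ iterations. By Theorem 8 and Lemma 3,
$$\eta_{i+1}\le\tau(A')+2C_0\varepsilon\eta_i\le\tau(A)+\eta_i/2.$$
Since $\eta_0\le\Gamma$, Lemma 15 gives $\eta_T\le3\tau(A)$. Theorem 8, applied to the last call, and Lemma 15 now give (7).

Each call to $\mathsf{Refine}$ has $D\le(T+1)t=O(sP)$ columns. Hence $nD/P=O(ns)=O(\mathsf{nnz}(A))$. Truncating a factored matrix of rank $\mathrm{poly}(P)$ takes $(n+d)\,\mathrm{poly}(P)$ time. ■

**Correctness.** Now let $A$ be the whole input and $\tau=\tau(A)$. Let $\hat A$ be obtained by replacing each group with its output from $\mathsf{Compress}$. Restricting $[A]_k$ to each group shows that the squares of the groups' values $\tau(\cdot)$ sum to at most $\tau^2$. By subadditivity, (7) holds for $A$ and $\hat A$. So $\hat A$ is an $(O(\varepsilon),k)$-cost sketch of $A$ by Lemma 3, and $\tau(\hat A)=O(P)\tau$.

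The rows given to FD have Gram matrix $\hat A^T\hat A$. By Theorem 4,
$$\|\hat A^T\hat A-B_0^TB_0\|_2\le P^{-4}\tau(\hat A)^2=O(\varepsilon/k)\tau^2 .$$
By Weyl's inequality and (7),
$$\sigma_{\ell+1}(\hat A)\le\sigma_{k+\lceil k/\varepsilon\rceil+1}(A)+\sigma_{k+1}(A-\hat A)=O\big(\sqrt{\varepsilon/k}\big)\tau .$$
Thus $\sigma_{\ell+1}(B_0)^2=O(\varepsilon/k)\tau^2$, and the output satisfies $\|\hat A^T\hat A-B^TB\|_2=O(\varepsilon/k)\tau^2$.

For every projection $\Pi$ of rank at most $k$,
$$\|\hat A-\hat A\Pi\|_F^2-\|B-B\Pi\|_F^2=\|\hat A\|_F^2-\|B\|_F^2-\mathsf{trace}\big(\Pi(\hat A^T\hat A-B^TB)\big).$$
The trace has magnitude $O(\varepsilon)\tau^2\le O(\varepsilon)\|A-A\Pi\|_F^2$, and the other terms on the right do not depend on $\Pi$. Hence $B$ is an $(O(\varepsilon),k)$-cost sketch of $A$, and we rescale $\varepsilon$.

The only property of the advice that we used is universality, which does not refer to $A$. Lemma 12 therefore gives the last statement of the theorem.

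**Running time.** A block has $O(\log d)=O(P)$ groups. Its costs proportional to $d$, including the FD updates, total $O(dP^{c_1})$ for a constant $c_1$ that does not depend on the block size. We use this constant in Algorithm 3. These costs then sum to $O(\mathsf{nnz}(A)+dP^{c_1})$ over the stream.

By Lemma 16, the remaining costs sum to $O(\mathsf{nnz}(A)T\varepsilon^{-6}P^\delta)+n\,\mathrm{poly}(P)$. Substituting $P=O(kT/\varepsilon^2)$, $T=O(\log(nd))$ and $\delta\le1/2$ gives the stated bound.

**Space.** A block has $d\cdot\mathrm{poly}(P)$ nonzeros and at most that many rows. Processing it takes $d\cdot\mathrm{poly}(P)$ time, and hence at most that much space. Between blocks we keep only the advice and the FD sketch. ■

## 4. Conclusion

Relative-error low rank approximation can be computed on every input, in one pass and almost input-sparsity time, from a single short string fixed in advance. Exact rank needs no such string.

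Two questions remain. A deterministic $\mathrm{poly}(P)$-time construction of a universal list (Definition 10) would remove the advice from Theorem 13 with no other change. It is also open whether the same running time is possible within the $O(dk/\varepsilon)$ working space of FD.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 6

**The identity.** We use an identity of Schönhage (1981). Fix $b\ge3$. The left variables are the *passive* $x_1,\dots,x_b$ and the *active* $u_{ij}$ with $i,j<b$. The right variables are the passive $y_1,\dots,y_b$ and the active $v_{ij}$ with $i,j<b$.

Set $u_{ib}=v_{bj}=0$ for all $i,j\le b$. For $i,j<b$, set $u_{bj}=-\sum_{i'<b}u_{i'j}$ and $v_{ib}=-\sum_{j'<b}v_{ij'}$. On the alphabet $\Sigma=\{0\}\cup[b]^2$, define the linear forms
$$f_{(i,j)}=x_i+u_{ij},\quad g_{(i,j)}=y_j+v_{ij},\quad f_0=-\sum_ix_i,\quad g_0=\sum_jy_j .$$
The columns of $u$ and the rows of $v$ sum to zero, so
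$$\sum_{z\in\Sigma}f_zg_z=\sum_{i,j<b}u_{ij}v_{ij}.\tag{8}$$

**Tiles.** Let $m$ be least such that $(b-1)^{2m}\ge K$, and pad the inner dimension to $(b-1)^{2m}$. Let $\lambda=Cm$, where $C$ is a large integer constant.

Consider arrays $X$ indexed by words of length $\lambda$ in the left variables and supported on words with exactly $m$ active letters. For each $m$-set $J\subseteq[\lambda]$, the words that are active on $J$ form a $b^{\lambda-m}\times(b-1)^{2m}$ matrix $X_J$. Define $Y$ and $Y_J$ in the same way on the right. For $z\in\Sigma^\lambda$, let
$$F(z)=(f_{z_1}\otimes\dots\otimes f_{z_\lambda})(X),\qquad G(z)=(g_{z_1}\otimes\dots\otimes g_{z_\lambda})(Y).$$
For $I,I'\in[b]^{[\lambda]\setminus J}$, we have
$$(X_JY_J^T)_{I,I'}=\sum_{z:\ z_p=(I_p,I'_p)\ \text{for all }p\notin J}F(z)G(z).\tag{9}$$
Indeed, by (8), summing over the positions in $J$ retains only pairs of words that are active and equally indexed throughout $J$. Such words are passive elsewhere, and there the forms select $x_{I_p}$ and $y_{I'_p}$.

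Let $\kappa=\lfloor\binom\lambda m^{1/2}\rfloor$, and choose distinct $m$-sets $J(\alpha,\beta)$ for $\alpha,\beta\in[\kappa]$. After padding, cut the rows of $H$ into *bands*, each consisting of $\kappa$ groups of $b^{\lambda-m}$ rows. For a band, let $X_{J(\alpha,\beta)}$ be its $\alpha$th group. Do the same for $V^T$, letting $Y_{J(\alpha,\beta)}$ be the $\beta$th group. All other $X_J$ and $Y_J$ are zero.

Tabulating $F$ or $G$ costs $\mathrm{poly}(K)$ per band. Each pair of bands defines a *tile* of $HV$ with at least $\frac14\binom\lambda mb^{2(\lambda-m)}$ entries, all of the form (9).

**Preprocessing.** Let $t=\lceil\delta m/8\rceil$. A *box* is a word of length $\lambda$ over $\Sigma\cup\{*\}$ with exactly $m-t$ letters in $\{0,*\}$. Its value is the sum of $F(z)G(z)$ over all ways of replacing the stars by letters of $\Sigma$. We compute the values of all boxes in every tile.

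A tile has $\binom\lambda{m-t}2^{m-t}b^{2(\lambda-m+t)}$ boxes, each with at most $(b^2+1)^m$ terms. Since $\binom\lambda{m-t}\le(C-1)^{-t}\binom\lambda m$, the cost per entry of the tile is
$$O(\lambda)\,(C-1)^{-\delta m/8}\big(2b^2(b^2+1)\big)^m .$$
This is $O(1/K)$ once $C$ is large enough in terms of $b$ and $\delta$. Padding, and one shared table that numbers the boxes, add $(n+D)\,\mathrm{poly}(K)$ time.

**Queries.** In (9), we add directly the terms with fewer than $t$ nonzero letters in $J$. We group the other terms by the positions and values of their first $t$ nonzero letters in $J$. Each group is a box: the other positions of $J$ hold $0$ before the last of these letters and $*$ after it.

A query therefore adds at most $\sum_{i\le t}\binom mib^{2i}\le2^mb^{2t}$ numbers. Since $b\le(b-1)^2$, we have $b^{2t}=O(K^{\delta/4})$. For $b$ large enough in terms of $\delta$, we also have $2^m=O(K^{\delta/4})$. Each lookup takes $O(\log K)$ time, so a query takes $O(K^\delta)$ time. ■
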